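\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\Sd{{\mathbb S}}
\def\cX{{\mathcal X}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\cW{{\mathcal W}}
\def\Kres{K_{\mathrm{res}}}
\def\Krefl{K_{\mathrm{refl}}}
\def\uk{\underline{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{Ergodic control of diffusions with resetting boundaries: measurable coefficients in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
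\maketitle

\begin{abstract}
We maximize the long-run average reward of a controlled diffusion in a bounded domain of $\R^d$ that pays a penalty and is sent back inside whenever it reaches the boundary. The domain satisfies an exterior density condition, the action space is compact, and the reset laws and penalties depend continuously on the boundary point. The coefficients are continuous in the action but only measurable in the state. The diffusion matrix has bounded eigenvalue ratio, and the drift, the reward and the constant $1$, divided by its trace, are dominated by a function in $L_d$.

Under these assumptions we construct a stationary Markov control and a corresponding weak solution that is almost surely optimal. Its expected reward is within a constant of the best possible at every horizon. Solvability of the Hamilton--Jacobi--Bellman equation is not assumed. For $d\le2$ we prove that this equation, with its non-local boundary condition, has a Sobolev solution, unique up to an additive constant. For $d=1$ this settles the case of two resetting boundaries left open by Nikitin. For $d\ge3$ a Sobolev solution need not exist, and the optimal reward is the largest constant for which there is a viscosity solution.
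\end{abstract}

\section{Introduction}
Long-run average control of diffusions is a classical subject; see \cite{ABG12}. Diffusions that jump back into the domain from its boundary go back to Feller \cite{F54}, and their ergodic properties without control are studied in \cite{GK02,BP09,AKK16}. Ergodic control on an interval with jumps from the boundary was treated, for regular coefficients, by Mandl \cite{M68}. Optimization under boundary-triggered resetting also appears in the physics literature \cite{DRR21}.

The closest work is that of Nikitin \cite{N26}, who considers a bounded interval and coefficients satisfying only an $L_1$ condition. The main theorem there \cite[Th.~4]{N26} is conditional. If the Hamilton--Jacobi--Bellman (HJB) equation with non-local boundary conditions has a $W^{2,1}$ solution with constant $\alpha$, then $\alpha$ is the almost surely optimal reward and a stationary Markov control attains it. The hypothesis is verified when one endpoint reflects \cite[Th.~7]{N26}. The case of two resetting endpoints is left open.

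In higher dimensions, measurable diffusion coefficients bring a further obstacle: weak uniqueness can fail for $d\ge3$ \cite{Na97,S99}. Criens \cite{C24} studies control problems with measurable coefficients and unbounded drift. Criens, Park and Park \cite{CPP26} give control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients. Lemma \ref{l:key} below is an ergodic, non-local counterpart of such representations, in which the boundary values and the constant are both unknown.

We work in any dimension under Conditions \ref{c:dom} and \ref{c:coef}. They require a bounded domain with an exterior density property, continuous reset data, a bounded eigenvalue ratio and an $L_d$ bound. For $d=1$ they reduce to the standing assumption of \cite{N26}. Our contributions are the following. First, we prove almost sure optimality of a stationary Markov control, with a suitable weak solution, without any solvability hypothesis. The error is $O(\sqrt{T\log\log T})$ pathwise and $O(1)$ in expectation. Second, we prove existence and uniqueness of Sobolev solutions of the HJB equation when $d\le2$ or the normalized diffusion matrix is continuous, and we describe all optimal stationary Markov controls in these cases. This includes the open case of \cite{N26}. Finally, we show that for $d\ge3$ a Sobolev solution may not exist, so the first result cannot be reached by verifying the hypothesis of \cite{N26}. Unbounded domains, and reflection in dimensions $d\ge2$, are not treated.

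For $d\ge2$ we rely on Krylov's theory of drifts in $L_d$ \cite{K20,K21a,K21b}. Approximation by a cut-off equation is also Krylov's idea \cite{K12}, and our control of second derivatives in measure adapts an argument of Lin \cite{L86}.

Section \ref{s:pre} collects the cited results, and Section \ref{s:model} sets up the problem. The results are stated in Section \ref{s:main}. The theorems are proved in Section \ref{s:pf} and the lemmas in Section \ref{s:pfl}.

\section{Preliminaries}\label{s:pre}
We write $\Sd_\delta$ for the symmetric $d\times d$ matrices with eigenvalues in $[\delta,1/\delta]$, $|M|$ for the Frobenius norm, $B_R(y)$ for an open ball, and $\tau_G$ for the exit time from $G$. Positive constants $C,c$ may change from line to line. Maximizers are always chosen Borel measurable, by the measurable maximum theorem \cite[Th.~18.19]{AB06}.

In this section $d\ge2$. Fix $\delta\in(0,1)$ and a Borel function $0\le\Lambda\in L_d(\R^d)$. Let $\cI$ be the class of It\^o processes
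\[
X_s=x+\int_0^s\sqrt{a_r}\,\mathrm dw_r+\int_0^sb_r\,\mathrm dr,\qquad a_s\in\Sd_{\delta/2},\quad |b_s|\le2\Lambda(X_s),
\]
and put $L_sv:=\frac12\tr(a_s\nabla^2v(X_s))+b_s\cdot\nabla v(X_s)$. For a bounded domain $G$ let $\cW(G):=W^{2,p}_{\mathrm{loc}}(G)\cap C(\overline G)$. There is $d_0\in(d/2,d)$, depending on $d,\delta,\|\Lambda\|_{L_d}$, such that the following hold for $p\in(d_0,d)$, with constants uniform over $X\in\cI$. Theorem numbers refer to the arXiv versions.

\begin{itemize}
\item[(K1)] \cite[Th.~1.1]{K21a}. If $x\in G=B_R(y)$, then $\E\int_0^{\tau_G}|h(X_s)|\,\mathrm ds\le CR\|h\|_{L_d(G)}$.

\item[(K2)] \cite[Th.~4.1]{K21b}. If $G=B_R(y)$, $|x-y|\le R/2$ and $\Gamma\subset G$ is Borel, then $\E\int_0^{\tau_G}1_\Gamma(X_s)\,\mathrm ds\ge cR^2(|\Gamma|/|G|)^C$.

\item[(K3)] \cite[Th.~1.3]{K21b}. It\^o's formula holds for $v(X_s)$ when $v\in W^{2,p}(\R^d)$, and the stochastic integral in it is a martingale.

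\item[(K4)] \cite[Th.~1.1, Th.~1.7]{K21b}. For Borel $a(x)\in\Sd_{\delta/2}$ and $|b(x)|\le2\Lambda(x)$, the equation $\mathrm dX=b(X)\mathrm ds+\sqrt{a(X)}\,\mathrm dw$ has weak solutions from all $x$, whose laws can be chosen Borel in $x$. If such coefficients satisfy $a_n\to a$ a.e.\ and $b_n\to b$ in $L_d$, and $x_n\to x$, then the laws of any corresponding solutions are tight, and each limit point is the law of a solution for $(a,b,x)$.

\item[(K5)] (A special case of the main existence theorem of \cite{K20}.) There is $\varepsilon_0=\varepsilon_0(d,\delta,p)>0$ with the following property. Let $G$ be a bounded smooth domain. Let $a,b,h$ be Borel in $x\in G$ and continuous in a parameter $\eta$ from a compact metric space, with $a\in\Sd_\delta$, $|b|\le\Lambda$, $|h|\le C\Lambda$. Suppose that, for some compact $\mathcal A\subset\Sd_\delta$,
\[
\Big|\max_\eta\tr(a(x,\eta)M)-\max_{\hat a\in\mathcal A}\tr(\hat aM)\Big|\le\varepsilon_0|M|\quad\text{for all }x\in G\text{ and symmetric }M.
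\]
Then $\max_\eta\big(\frac12\tr(a\nabla^2v)+b\cdot\nabla v+h\big)=0$ has an a.e.\ solution $v\in\cW(G)$ with any prescribed continuous boundary values.
\end{itemize}
Coefficients given on a domain are extended by $a=I$, $b=0$. We also use the estimates conditionally at stopping times; see \cite[Rem.~2.3]{K21a}.

By (K1), $X$ spends no time in Lebesgue null sets. Localizing (K3) and using (K1) gives Dynkin's inequality. If $v\in\cW(G)$, $x\in G$, $|h_s|\le C\Lambda(X_s)$ and $L_sv\le-h_s$ for a.e.\ $s<\tau_G$, then
\begin{equation}\label{e:dyn}
v(x)\ge\E\Big(\int_0^\theta h_s\,\mathrm ds+v(X_\theta)\Big)\quad\text{for all stopping times }\theta\le\tau_G.
\end{equation}
We shall also use Khasminskii's lemma. If a continuous increasing adapted process $Y$ satisfies $\E(Y_\infty-Y_\theta\mid\cF_\theta)\le C$ for all stopping times $\theta$, then $\E((Y_\infty-Y_\theta)^n\mid\cF_\theta)\le n!\,C^n$.

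From now on $p\in(d_0,d)$ is fixed. If $d=2$, we take it so close to $2$ that
\begin{equation}\label{e:cz}
\|\nabla^2v\|_{L_p}\le C_p\|\Delta v\|_{L_p}\quad\text{on }W^{2,p}(\R^2),\qquad C_p\sqrt{1-\delta^2}<1.
\end{equation}
This is possible by the Riesz--Thorin theorem, since $C_2=1$.

\section{Controlled diffusions with resetting boundaries}\label{s:model}
Let $d\ge1$, let $D\subset\R^d$ be a bounded connected open set, and let $U$ be a compact metric space. If $d\ge2$, put $\Krefl:=\varnothing$. If $d=1$, then $D=(A,B)$ and $\Krefl$ may be $\varnothing$, $\{A\}$ or $\{B\}$; in this case we set $\cW(D):=W^{2,1}[A,B]$. Put $\Kres:=\partial D\setminus\Krefl$ and $\cX:=D\cup\Krefl$.

The data are a drift $\mu(x,\eta)\in\R^d$, an invertible matrix $\sigma(x,\eta)\in\R^{d\times d}$ and a reward $f(x,\eta)\in\R$, defined on $\cX\times U$. Each $z\in\Kres$ carries a penalty $P(z)\in\R$ and a probability measure $\nu_z$ on $\cX$. We write $\nu_z(v):=\int v\,\mathrm d\nu_z$.

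An {\it admissible control} from $x\in\cX$ consists of a filtered probability space, an $(\cF_t)$-Brownian motion $W$, a progressively measurable $U$-valued process $u$, and an adapted $\cX$-valued process $Z$ on $[0,T_\infty)$, c\`adl\`ag in $\overline D$, with $Z(0)=x$. Here
\[
T_0:=0,\qquad T_n:=\inf\{t>T_{n-1}\mid Z(t-)\in\Kres\},\qquad T_\infty:=\lim_nT_n.
\]
On each interval $[T_{n-1},T_n)$ we require
\[
\mathrm dZ(t)=\mu(Z(t),u(t))\,\mathrm dt+\sigma(Z(t),u(t))\,\mathrm dW(t),
\]
with Skorokhod reflection at $\Krefl$. Given $\cF_{T_n-}$, the law of $Z(T_n)$ must be $\nu_{Z(T_n-)}$. The control is {\it stationary Markov with feedback $h$} if $u(t)=h(Z(t))$ for a Borel map $h:\cX\to U$.

\subsection{The optimization problem}
Let $N(T)$ be the number of resets in $[0,T]$. The accumulated reward and the objective functional are
\[
R_u(T):=\int_0^Tf(Z(t),u(t))\,\mathrm dt-\sum_{n=1}^{N(T)}P(Z(T_n-)),\qquad J(u):=\limsup_{T\to\infty}\frac{R_u(T)}T.
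\]
As in \cite{N26}, we seek to maximize $J(u)$ almost surely.

\section{Main results}\label{s:main}
\subsection{Standing assumptions}
\begin{cond}\label{c:dom}
There is $\gamma>0$ such that $|B_r(z)\setminus\overline D|\ge\gamma|B_r(z)|$ for all $z\in\partial D$ and $r\le1$. On $\Kres$, the function $P$ is continuous and $z\mapsto\nu_z$ is weakly continuous.
\end{cond}
Lipschitz domains have the first property, and the whole condition is automatic for $d=1$. By Prokhorov's theorem, the family $\{\nu_z\}$ is tight in $\cX$. We fix a compact set $K\subset\cX$ with $\nu_z(K)\ge\frac12$ for all $z$.

Introduce the normalized coefficients
\[
\kappa:=\frac d{\tr(\sigma\sigma^\top)},\qquad a:=\kappa\sigma\sigma^\top,\qquad b:=\kappa\mu,\qquad g:=\kappa f.
\]
\begin{cond}\label{c:coef}
The functions $\mu,\sigma,f$ are Borel in $x$ and continuous in $\eta$. There are $\delta\in(0,1/d)$ and a Borel function $\Lambda:\cX\to[1,\infty)$ in $L_d(D)$ such that
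\[
a(x,\eta)\ge\delta I,\qquad \kappa(x,\eta)+|b(x,\eta)|+|g(x,\eta)|\le\Lambda(x),\qquad (x,\eta)\in\cX\times U.
\]
\end{cond}
Since $\tr a=d$, we have $a\in\Sd_\delta$. The matrix $\sigma$ itself need not be bounded or uniformly non-degenerate. For $d=1$ we have $a=1$, and Condition \ref{c:coef} is equivalent to \cite[Cond.~2]{N26}. We extend $\Lambda$ by zero and put
\[
L^\eta v:=\tfrac12\tr(a(\cdot,\eta)\nabla^2v)+b(\cdot,\eta)\cdot\nabla v,\qquad \uk(x):=\min\Big(1,\min_{\eta\in U}\kappa(x,\eta)\Big)>0.
\]

\begin{lem}\label{l:T}
Under Conditions \ref{c:dom} and \ref{c:coef}, there is $c>0$ such that, for every admissible control, all $T_n$ are a.s.\ finite and $\PP(T_n\le T)\le e^{T-2c(n-1)}$. Hence $\E N(T)<\infty$, and a.s.\ $T_n\ge cn$ for all large $n$.
\end{lem}

\subsection{Optimal controls}
\begin{thm}\label{t:main}
Let $d\ge1$ and let Conditions \ref{c:dom} and \ref{c:coef} hold. There exist $\alpha\in\R$, $C<\infty$ and a Borel map $\eta^*:\cX\to U$ such that the following hold for every initial state.
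\begin{itemize}
\item[(i)] Every admissible control satisfies
\begin{equation}\label{e:up}
\limsup_{T\to\infty}\frac{R_u(T)-\alpha T}{\sqrt{T\log\log T}}\le C\quad\text{a.s.},\qquad \sup_{T\ge0}\big(\E R_u(T)-\alpha T\big)\le C.
\end{equation}
\item[(ii)] There is an admissible stationary Markov control $u^*$ with feedback $\eta^*$ such that
\begin{equation}\label{e:eq}
\limsup_{T\to\infty}\frac{|R_{u^*}(T)-\alpha T|}{\sqrt{T\log\log T}}\le C\quad\text{a.s.},\qquad \sup_{T\ge0}\big|\E R_{u^*}(T)-\alpha T\big|\le C.
\end{equation}
\end{itemize}
In particular, $J(u)\le\alpha$ a.s.\ for every admissible $u$, and $R_{u^*}(T)/T\to\alpha$ a.s.
\end{thm}

\begin{rem}
For $d\ge2$, the space $L_d$ cannot be replaced by $L_q$ with $q<d$. Indeed, for $\sigma=I$ and $\mu=-\frac d2x/|x|^2$ there is no solution starting from the origin \cite[Ex.~1.1]{K21b}. The pathwise rate cannot be improved either. For Brownian motion on $(-1,1)$ started from and reset to $0$, with $f=0$ and $P(\pm1)=\pm1$, the reward is a simple random walk after $N(T)\sim T$ steps.
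\end{rem}

\subsection{Existence and uniqueness for the HJB equation}
Put
\[
\cH(x,q,M):=\max_{\eta\in U}\Big(\tfrac12\tr\big(\sigma\sigma^\top(x,\eta)M\big)+\mu(x,\eta)\cdot q+f(x,\eta)\Big)
\]
and $\cH[v](x):=\cH(x,\nabla v(x),\nabla^2v(x))$. For $\beta\in\R$, the HJB equation is
\begin{equation}\label{e:HJB}
\begin{cases}
\cH[v]=\beta&\text{in }D,\\
v(z)+P(z)=\nu_z(v),&z\in\Kres,\\
v'(z)=0,&z\in\Krefl.
\end{cases}
\end{equation}
Since $\kappa>0$, the first line is equivalent to $\max_\eta(L^\eta v+g-\beta\kappa)=0$, with the same maximizers.

A {\it strong solution} is a function $v\in\cW(D)$ that satisfies the boundary conditions and satisfies the first line a.e. For $d\ge2$ we also use solutions in the $L_p$-viscosity sense of \cite{CCKS96}. A {\it viscosity solution} is a function $v\in C(\overline D)$ that satisfies the boundary condition and has the following property. If $\phi\in W^{2,p}_{\mathrm{loc}}(D)$ and $v-\phi$ has a local maximum (minimum) at $x\in D$, then the essential upper (lower) limit of $\cH[\phi]$ at $x$ is at least (at most) $\beta$.

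\begin{thm}\label{t:hjb}
Let Conditions \ref{c:dom} and \ref{c:coef} hold, and let $\alpha$ be as in Theorem \ref{t:main}.
\begin{itemize}
\item[(i)] If $d\le2$, or if $a$ is continuous on $D\times U$, then \eqref{e:HJB} with $\beta=\alpha$ has a strong solution.
\item[(ii)] In any dimension, suppose that \eqref{e:HJB} has a strong solution $v$. Then $\beta=\alpha$, and $v$ is the only strong solution up to an additive constant. An admissible stationary Markov control with feedback $h$ satisfies \eqref{e:eq}, with some $C$, if $h(x)$ attains the maximum in $\cH[v](x)$ for a.e.\ $x$. Otherwise it satisfies $J<\alpha$ a.s.
\item[(iii)] If $d\ge2$, then $\alpha$ is the largest $\beta$ for which \eqref{e:HJB} has a viscosity solution.
\end{itemize}
\end{thm}

\begin{example}
Assume Condition \ref{c:dom}. Let $U$ be the closed unit ball of $\R^d$, and let $\mu=\eta$, $\sigma=I$, $f\in L_d(D)$. Then $\frac12\Delta v+|\nabla v|+f=\beta$, with the boundary conditions of \eqref{e:HJB}, has a strong solution for exactly one $\beta$. The optimal feedbacks are those equal to $\nabla v/|\nabla v|$ a.e.\ on $\{\nabla v\ne0\}$.
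\end{example}

\subsection{Exceptional behavior in dimensions three and higher}
The next result shows that Theorem \ref{t:hjb}(i) needs a restriction when $d\ge3$. It also shows that the choice of weak solution in Theorem \ref{t:main}(ii) matters.

\begin{thm}\label{t:ex}
For every $d\ge3$ there are data satisfying Conditions \ref{c:dom} and \ref{c:coef}, with $D$ a ball and $U$ a single point, for which \eqref{e:HJB} has no strong solution for any $\beta$. For these data $\alpha>0$, while \eqref{e:HJB} has a viscosity solution with $\beta=0$ and some admissible control has $J=0$ a.s.
\end{thm}

\subsection{Auxiliary results}\label{s:aux}
Conditions \ref{c:dom} and \ref{c:coef} are assumed from now on. A {\it controlled excursion} from $x\in\cX$ is a weak solution of
\[
\mathrm dX_s=b(X_s,u_s)\,\mathrm ds+\sqrt{a(X_s,u_s)}\,\mathrm dw_s,\qquad X_0=x,
\]
with progressively measurable $u$ and reflection at $\Krefl$, up to the hitting time $\tau$ of $\Kres$. For $d\ge2$ we continue it by a Brownian motion, so that $X\in\cI$ and $\tau=\tau_D$.

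\begin{lem}\label{l:exc}
Let $h\ge0$ be Borel and not a.e.\ zero on $D$. Every controlled excursion, and for $d\ge2$ every $X\in\cI$ started at $x\in D$, satisfies
\[
\E\int_0^\tau\Lambda(X_s)\,\mathrm ds\le C,\qquad \E\int_0^\tau h(X_s)\,\mathrm ds\ge c(h)1_K(x),\quad c(h)>0.
\]
The first bound also holds for excursions defined only up to an earlier stopping time. For $d=1$, inequality \eqref{e:dyn} holds for controlled excursions, $\theta\le\tau$, and $v\in\cW(D)$ with $v'=0$ on $\Krefl$.
\end{lem}

Take an admissible control and a finite stopping time $\theta<T_\infty$. Run $Z$ from $\theta$ to the next reset with the clock $\mathrm ds=\mathrm dt/\kappa(Z,u)$. This gives the excursion equation, with $\mathrm dt=\kappa\,\mathrm ds$ and $f\,\mathrm dt=g\,\mathrm ds$. Let $Y(\theta)$ be the integral of $1+|f(Z,u)|$ from $\theta$ to the next reset. Apply the first bound of Lemma \ref{l:exc} along localizing times. Since $\Lambda\ge1$ and $\Lambda\ge\kappa+|g|$, the next reset occurs after a finite time on both clocks, and Khasminskii's lemma gives
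\begin{equation}\label{e:Y}
\E\big(Y(\theta)^n\mid\cF_\theta\big)\le n!\,C^n,\qquad n\ge1.
\end{equation}

\begin{lem}\label{l:proc}
Let $d\ge2$, and let $X\in\cI$ start at $x\in D$.
\begin{itemize}
\item[(a)] If $x\in K$ and $\Gamma\subset D$ is Borel with $|\Gamma|\ge\varepsilon>0$, then the expected time spent in $\Gamma$ before $\tau$, and the probability that this time is positive, are at least $c(\varepsilon)>0$.
\item[(b)] $\E\int_0^\tau\Lambda(X_s)\,\mathrm ds+\E\sup_{s\le\tau}|X_s-x|\to0$ as $\dist(x,\partial D)\to0$, uniformly over $\cI$.
\item[(c)] Let $X^n\in\cI$ converge in law to $X$, let $h_n\to h$ in $L_d(D)$, and let $\varphi_n\to\varphi$ in $C(\overline D)$. If $\tau_n$ is the exit time of $X^n$ from $D$, then
\[
\E\Big(\int_0^{\tau_n}h_n(X^n_s)\,\mathrm ds+\varphi_n(X^n_{\tau_n})\Big)\to\E\Big(\int_0^\tau h(X_s)\,\mathrm ds+\varphi(X_\tau)\Big).
\]
\end{itemize}
\end{lem}

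For $d\ge2$, let $\cL$ be the set of operators $\frac12\tr(\hat a(x)\nabla^2)+\hat b(x)\cdot\nabla$ with Borel $\hat a\in\Sd_\delta$ and $|\hat b|\le\Lambda$. For $m\ge0$, let $\cS_m$ consist of those $v\in\cW(D)$ for which $|Lv|\le m\Lambda$ a.e.\ for some $L\in\cL$. The set $\cL$ is closed under convex combinations with $x$-dependent weights. Therefore
\begin{equation}\label{e:mix}
L_0v\le m\Lambda\ \text{ and }\ L_1v\ge-m\Lambda\ \text{ for some }L_0,L_1\in\cL\quad\Longrightarrow\quad v\in\cS_m.
\end{equation}

\begin{lem}\label{l:lin}
Let $d\ge2$.
\begin{itemize}
\item[(a)] A uniformly bounded subset of $\cS_m$ is equicontinuous on compact subsets of $D$. It is equicontinuous on $\overline D$ if its boundary values are equicontinuous.
\item[(b)] Let $\lambda_z$, $z\in\partial D$, be probability measures on $D$ with $\lambda_z(K)\ge\frac12$. If $v\in\cS_m$ and $|v(z)-\lambda_z(v)|\le m$ on $\partial D$, then $\osc_Dv\le Cm$, with $C$ independent of $v$, $m$ and $(\lambda_z)$.
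\item[(c)] If $v_n\in\cW(D)$ tend to $0$ uniformly, and $L_nv_n\le\varepsilon_n\Lambda$ with $L_n\in\cL$ and $0\le\varepsilon_n\to0$, then $\nabla v_n\to0$ and $\nabla^2v_n\to0$ in measure.
\end{itemize}
\end{lem}

The last lemma takes the place of the solvability hypothesis in \cite{N26}.

\begin{lem}\label{l:key}
There exist $\alpha\in\R$, $V\in C(\overline D)$ and a Borel map $\eta^*:\cX\to U$ with the following properties.
\begin{itemize}
\item[(a)] $V(z)+P(z)=\nu_z(V)$ for $z\in\Kres$.
\item[(b)] For every controlled excursion from $x$ and every stopping time $\theta\le\tau$,
\begin{equation}\label{e:dp}
V(x)\ge\E\Big(\int_0^\theta(g-\alpha\kappa)(X_s,u_s)\,\mathrm ds+V(X_\theta)\Big).
\end{equation}
\item[(c)] There is a Borel family $(Q_x)_{x\in\cX}$ of laws of controlled excursions with $u_s=\eta^*(X_s)$ under which \eqref{e:dp} is an equality for every $\theta\le\tau$.
\item[(d)] If $d\ge2$, there are $m<\infty$, numbers $\alpha_k\to\alpha$, and functions $V_k\in\cS_m$ converging uniformly to $V$, such that $V_k$ satisfies (a) and $\cH[V_k]\le\alpha_k$ a.e. Moreover, $(\nabla V_k,\nabla^2V_k)$ converges a.e.\ to a pair $(q,M)$ with $\cH(x,q(x),M(x))=\alpha$, and $\eta^*(x)$ attains this maximum a.e.
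\end{itemize}
\end{lem}

\section{Proofs of the main results}\label{s:pf}
\subsection{Proof of Theorem \ref{t:main}}\label{s:pfmain}
Take $\alpha,V,\eta^*$ from Lemma \ref{l:key}. We use only parts (a)--(c) of that lemma.

{\bf Excursion decomposition.} For an admissible control, put
\[
\xi_n:=\int_{T_{n-1}}^{T_n}\big(f(Z,u)-\alpha\big)\,\mathrm dt-P(Z(T_n-))+V(Z(T_n))-V(Z(T_{n-1})).
\]
By (a), $\E(V(Z(T_n))\mid\cF_{T_n-})=V(Z(T_n-))+P(Z(T_n-))$. The time change and the conditional form of \eqref{e:dp} therefore give
\begin{equation}\label{e:xi}
\bar\xi_n:=\E(\xi_n\mid\cF_{T_{n-1}})\le0.
\end{equation}
With $Y_n:=Y(T_{n-1})$ we have $|\xi_n|\le C(1+Y_n)$. The terms containing $V$ telescope, so
\begin{equation}\label{e:tel}
\Big|R_u(T)-\alpha T-\sum_{i=1}^{N(T)}\xi_i\Big|\le C(1+Y_{N(T)+1}),\qquad
\Big|R_u(T)-\alpha T-\sum_{i=1}^{N(T)+1}\xi_i\Big|\le C(1+Y(T)).
\end{equation}

{\bf Martingale estimates.} Let $M_n:=\sum_{i\le n}(\xi_i-\bar\xi_i)$. By \eqref{e:Y}, there is $C_1$ such that $\exp(\lambda M_n-C_1\lambda^2n)$ is a supermartingale for all sufficiently small $|\lambda|$. The maximal inequality with $\lambda=\pm(2^{-j}\log j)^{1/2}$ gives, for large $j$,
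\[
\PP\Big(\max_{n\le2^j}|M_n|\ge(C_1+2)\sqrt{2^j\log j}\Big)\le2j^{-2}.
\]
Hence $\limsup_n|M_n|/\sqrt{n\log\log n}\le C$ a.s. By \eqref{e:Y} and the Borel--Cantelli lemma, $Y_n=O(\log n)$ a.s. By Lemma \ref{l:T}, $N(T)\le T/c$ for large $T$. Together with \eqref{e:xi} and \eqref{e:tel}, this proves the first part of \eqref{e:up}.

The event $\{i\le N(T)+1\}=\{T_{i-1}\le T\}$ belongs to $\cF_{T_{i-1}}$. Since $\E N(T)<\infty$ and $\E(|\xi_i|\mid\cF_{T_{i-1}})\le C$, Fubini's theorem gives
\[
\E\sum_{i=1}^{N(T)+1}\xi_i=\E\sum_{i=1}^{N(T)+1}\bar\xi_i\le0.
\]
The second part of \eqref{e:up} now follows from \eqref{e:tel} and \eqref{e:Y}. If all $\bar\xi_i$ vanish, the same estimates give \eqref{e:eq}.

{\bf Construction of the optimal control.} Sample an excursion from $Q_x$, then a point from $\nu_{X_\tau}$, then an excursion from that point, and so on. The Ionescu-Tulcea theorem applies because the kernels are Borel. Run each excursion with the clock $t=\int\kappa(X,\eta^*(X))\,\mathrm ds$, which is finite, continuous and strictly increasing. Concatenate the pieces to obtain $Z$, and put $u^*:=\eta^*(Z)$. The proof of Lemma \ref{l:T} uses only the excursions and the reset laws, so $T_\infty=\infty$.

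In the natural filtration of $Z$, removing the jumps, the drift and the reflection term leaves a continuous local martingale $\widetilde M$ with bracket $\int\sigma\sigma^\top(Z,u^*)\,\mathrm dt$. By L\'evy's theorem, $W:=\int\sigma^{-1}(Z,u^*)\,\mathrm d\widetilde M$ is a Brownian motion. Thus the control is admissible. By (c), $\bar\xi_n=0$ for all $n$, and \eqref{e:eq} follows.

\subsection{Proof of Theorem \ref{t:hjb}}\label{s:pfhjb}
{\bf The shooting argument for $d=1$.} This step uses none of the lemmas. We show that \eqref{e:HJB} has a strong solution for exactly one $\beta$, and that $y=v'$ is unique. The equation reads
\[
y'=\Phi(x,y,\beta):=2\min_{\eta\in U}\big(\beta\kappa(x,\eta)-g(x,\eta)-b(x,\eta)y\big).
\]
The function $\Phi$ is $2\Lambda(x)$-Lipschitz in $y$, its difference quotients in $\beta$ lie in $[2\uk(x),2\Lambda(x)]$, and $|\Phi(x,0,0)|\le2\Lambda(x)$. By Carath\'eodory's theorem there is a unique absolutely continuous solution $y(\cdot\,;r,\beta)$ with $y(A)=r$. The difference of two such solutions satisfies a linear equation, whence
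\begin{equation}\label{e:diff}
y(x;r,\beta)-y(x;\tilde r,\tilde\beta)=\rho(x)\big(r-\tilde r+(\beta-\tilde\beta)I(x)\big).
\end{equation}
The functions $\rho$ and $I$ depend on the parameters, but $I(A)=0$ and, with constants independent of the parameters,
\begin{equation}\label{e:I}
c\le\rho\le C,\qquad c\int_{x'}^x\uk\le I(x)-I(x')\le C\quad\text{for }x'<x.
\end{equation}

By Fubini's theorem, the boundary conditions take the form $\int y\,\mathrm d\lambda_E=\pi_E$ for $E\in\{A,B\}$. At a reflecting endpoint, $\lambda_E$ is the unit mass at $E$ and $\pi_E=0$. At a resetting endpoint, $\lambda_E(\mathrm dx)=\psi_E(x)\,\mathrm dx$, where
\[
\psi_A(x):=\nu_A((x,B]),\quad\pi_A:=P(A),\qquad\psi_B(x):=\nu_B([A,x]),\quad\pi_B:=-P(B).
\]
Both measures are non-zero. By \eqref{e:diff}, the condition at $A$ determines a unique $r=r(\beta)$. Put $\Theta(\beta):=\int y(\cdot\,;r(\beta),\beta)\,\mathrm d\lambda_B$. We eliminate $r-\tilde r$ from \eqref{e:diff} using the condition at $A$, and then use the antisymmetry of $I(x)-I(x')$. This gives
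\[
\frac{\Theta(\beta)-\Theta(\tilde\beta)}{\beta-\tilde\beta}
=\frac1{\int\rho\,\mathrm d\lambda_A}\iint_{x'<x}\rho(x)\rho(x')\big(I(x)-I(x')\big)\,\varpi(\mathrm dx,\mathrm dx'),
\]
where $\varpi(\mathrm dx,\mathrm dx'):=\lambda_B(\mathrm dx)\lambda_A(\mathrm dx')-\lambda_A(\mathrm dx)\lambda_B(\mathrm dx')$.

On $\{x'<x\}$ the measure $\varpi$ is non-negative and non-zero. If one endpoint reflects, the second term vanishes there and the first does not. If both endpoints reset, the density is $\psi_B(x)\psi_A(x')-\psi_A(x)\psi_B(x')$. It is non-negative because $\psi_A$ is non-increasing and $\psi_B$ is non-decreasing, and it tends to $1$ as $x'\downarrow A$ and $x\uparrow B$.

By \eqref{e:I}, the difference quotients of $\Theta$ lie between two positive constants. Hence $\Theta(\beta)=\pi_B$ has exactly one root. Part (ii), proved below, identifies it with $\alpha$.

{\bf Existence for $d=2$.} We use the classical Cordes argument. For $\hat a\in\Sd_\delta$ and $t:=\tr\hat a/|\hat a|^2\le1/\delta$,
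\[
|I-t\hat a|^2=1-\frac{2\det\hat a}{|\hat a|^2}\le1-\delta^2.
\]
Thus $|\Delta v|\le\delta^{-1}|\tr(\hat a\nabla^2v)|+\sqrt{1-\delta^2}\,|\nabla^2v|$. Let $v\in W^{2,p}(\R^2)$ be supported in a ball $G\Subset D$. By the H\"older and Sobolev inequalities, $\|\Lambda\nabla v\|_{L_p}\le C\|\Lambda\|_{L_2(G)}\|\nabla^2v\|_{L_p}$. If $G$ is small, \eqref{e:cz} therefore gives $\|\nabla^2v\|_{L_p}\le C\|Lv\|_{L_p}$ for all $L\in\cL$.

Apply this to $v=\chi^2V_k$, with $\chi\in C_c^\infty(G)$ and $V_k$ from Lemma \ref{l:key}(d). Since the $V_k\in\cS_m$ are uniformly bounded,
\[
\|\chi^2\nabla^2V_k\|_{L_p}\le C\big(1+\|\chi\nabla V_k\|_{L_2}\big).
\]
Integration by parts gives $\|\chi\nabla V_k\|_{L_2}^2\le C(1+\|\chi^2\nabla^2V_k\|_{L_p})$. So $(V_k)$ is bounded in $W^{2,p}_{\mathrm{loc}}(D)$, and $V\in\cW(D)$. The weak limits of the derivatives coincide with their a.e.\ limits. Hence $(\nabla V,\nabla^2V)=(q,M)$ and $\cH[V]=\alpha$ a.e.

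{\bf Existence for continuous $a$ and $d\ge2$.} On a small ball $G\Subset D$ with center $y$, apply (K5) with $\mathcal A=a(y,U)$. We obtain $v\in\cW(G)$ with $\cH[v]=\alpha$ and $v=V$ on $\partial G$. Inequality \eqref{e:dyn} under $Q_x$ and Lemma \ref{l:key}(c), with $\theta=\tau_G$, give $v\ge V$. An excursion with a maximizing feedback for $v$ and Lemma \ref{l:key}(b) give $v\le V$. Thus $V$ is a strong solution.

{\bf Proof of (ii).} Let $v$ be a strong solution with constant $\beta$. By \eqref{e:dyn}, the pair $(\beta,v)$ satisfies \eqref{e:dp}, with equality for every excursion whose feedback is a maximizer a.e. A Borel family of such excursions exists. For $d\ge2$ this is (K4). For $d=1$ the drift is integrable, and the excursions are obtained from a (reflected) Brownian motion by a change of scale and time. Thus $(\beta,v)$ has properties (a)--(c) of Lemma \ref{l:key}.

Section \ref{s:pfmain} now gives Theorem \ref{t:main} with $\beta$ in place of $\alpha$, which forces $\beta=\alpha$. It also gives \eqref{e:eq} for every admissible control with an a.e.\ maximizing feedback.

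Suppose that $h$ is not a maximizer a.e. Then
\[
\ell(x):=\min\big(1,\,-(L^\eta v+g-\alpha\kappa)(x)|_{\eta=h(x)}\big)
\]
is non-negative and not a.e.\ zero. By \eqref{e:dyn} and Lemma \ref{l:exc}, the variables in \eqref{e:xi}, formed with $v$, satisfy $\bar\xi_n\le-c\,1_K(Z(T_{n-1}))$. The strong law for martingales, the bound $\nu_z(K)\ge\frac12$ and \eqref{e:Y} give, a.s.,
\[
\liminf_n\frac1n\sum_{i\le n}1_K(Z(T_i))\ge\frac12,\qquad\limsup_n\frac{T_n}n\le C.
\]
Since $M_n=o(n)$, \eqref{e:tel} yields $J\le\alpha-c/(2C)$ a.s.

Uniqueness of $v$ for $d=1$ was shown above. For $d\ge2$, let $w$ be the difference of two strong solutions. Their maximizers provide $L_0,L_1\in\cL$ with $L_0w\le0\le L_1w$, so $w\in\cS_0$ by \eqref{e:mix}. Since $w(z)=\nu_z(w)$ on $\partial D$, Lemma \ref{l:lin}(b) with $m=0$ shows that $w$ is constant.

{\bf Proof of (iii).} Suppose that $V-\phi$ attains its maximum over a closed ball $\overline G\subset D$ at the center $x$, and that $\cH[\phi]\le\alpha-\varepsilon$ a.e.\ in $G$ for some $\varepsilon>0$. Under $Q_x$, Lemma \ref{l:key}(c) and \eqref{e:dyn} give
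\[
(V-\phi)(x)\le\E(V-\phi)(X_{\tau_G})-\varepsilon\,\E\int_0^{\tau_G}\uk(X_s)\,\mathrm ds<(V-\phi)(x),
\]
a contradiction. At a minimum with $\cH[\phi]\ge\alpha+\varepsilon$, argue in the same way with a maximizing feedback for $\phi$ and Lemma \ref{l:key}(b). So $V$ is a viscosity solution with $\beta=\alpha$.

Let $v$ be a viscosity solution with constant $\beta$. The function $w=v-V_k$ satisfies $w(z)=\nu_z(w)$ on $\partial D$, and $\nu_z(D)=1$. Hence its maximum over $\overline D$ is attained at some point of $D$. Taking $\phi=V_k$ gives $\beta\le\alpha_k$, and therefore $\beta\le\alpha$.

\subsection{Proof of Theorem \ref{t:ex}}
Let $D$ be the unit ball. Nadirashvili's theorem \cite{Na97} (see also \cite{S99}) provides $\delta>0$, a function $\varphi\in C(\partial D)$, and two sequences of smooth $\Sd_\delta$-valued coefficients $a^{0,n},a^{1,n}$ with the following properties. Both sequences converge a.e.\ to the same Borel function $\hat a:D\to\Sd_\delta$. The solutions of $\tr(a^{i,n}\nabla^2v)=0$, $v|_{\partial D}=\varphi$, converge uniformly to limits $v^i$, and $v^0\ne v^1$. Label them so that $v^1(x_0)>v^0(x_0)$ at some $x_0\in D$.

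Take $\sigma=\sqrt{\hat a}$, $\mu=0$, $f=0$ and $P=v^0(x_0)-\varphi$, and let every $\nu_z$ be the unit mass at $x_0$. Both conditions hold, with a smaller $\delta$ and a constant $\Lambda$. Let $G\subset D$ be a ball, possibly $D$ itself, and let $x\in G$. Apply (K4) and Lemma \ref{l:proc}(c), with $G$ as the domain, to the diffusions with coefficients $a^{i,n}$. We obtain solutions $X^i$ of $\mathrm dX=\sigma(X)\,\mathrm dW$ from $x$ such that
\begin{equation}\label{e:mean}
\E\,v^i(X^i_{\tau_G})=v^i(x).
\end{equation}
Concatenate independent copies of $X^i$ with $G=D$ and $x=x_0$. This is an admissible control, and by the strong law of large numbers
\[
J=\frac{v^i(x_0)-v^0(x_0)}{\E\,\tau_D(X^i)}\quad\text{a.s.}
\]
This value is zero for $i=0$ and positive for $i=1$, so $\alpha>0$. Both controls use the only available feedback. By Theorem \ref{t:hjb}(ii), no strong solution exists. Finally, $v^0$ satisfies the boundary condition. The argument for Theorem \ref{t:hjb}(iii), with \eqref{e:mean} in place of Lemma \ref{l:key}, shows that $v^0$ is a viscosity solution with $\beta=0$.

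\section{Proofs of the auxiliary results}\label{s:pfl}
\subsection{Proof of Lemma \ref{l:proc}}
By (K1) and Khasminskii's lemma, $\E\tau_{B_R(y)}^2\le CR^4$. Together with (K2) and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{e:hit}
\PP\big(X\text{ spends positive time in }\Gamma\text{ before }\tau_{B_R(y)}\big)\ge c(\varepsilon)
\end{equation}
whenever $|x-y|\le R/2$, $\Gamma\subset B_R(y)$ and $|\Gamma|\ge\varepsilon|B_R(y)|$.

(a) Choose a connected compact set $K'$ with $K\subset K'\subset D$ and $|D\setminus K'|\le\varepsilon/2$. Cover it by balls $B_r(y_1),\dots,B_r(y_n)$ with $y_i\in K'$ and $4r<\dist(K',\partial D)$. If $B_r(y_i)$ meets $B_r(y_j)$, then by \eqref{e:hit} the process passes from the closure of the first ball to the closure of the second, without leaving $B_{4r}(y_i)$, with probability at least $c$. By connectedness it reaches any prescribed closed ball of the cover before $\tau$ with probability at least $c^n$. For some $j$ we have $|\Gamma\cap B_r(y_j)|\ge\varepsilon/(2n)$. It remains to apply (K2) and \eqref{e:hit} in $B_{4r}(y_j)$.

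(b) Let $\bar\tau$ be the exit time from $\overline D$, and let $z\in\partial D$, $r\le1$. Apply \eqref{e:hit} successively in the balls $B_{2^{-j}r}(z)$, with $\Gamma$ the part of the ball outside $\overline D$. By Condition \ref{c:dom}, for $x\in\overline D$,
\begin{equation}\label{e:bd}
\PP(\tau_{B_r(z)}<\bar\tau)\le C(|x-z|/r)^c.
\end{equation}
Using (K1) before and after $\tau_{B_r(z)}$, we bound the expression in (b) by $Cr+C(|x-z|/r)^c$. Take $z$ nearest to $x$ and $r=|x-z|^{1/2}$.

(c) For $x=z$, \eqref{e:bd} gives $\bar\tau\le\tau_{B_r(z)}$ a.s.\ for every $r\le1$, so $\bar\tau=0$. Applying this at time $\tau$ shows that $\bar\tau=\tau$ a.s.\ for all starting points in $D$. The exit time is continuous at every path with $\bar\tau=\tau<\infty$, and the $\tau_n$ have bounded second moments. This proves (c) when $h_n=h\in C(\overline D)$. The general case follows by approximation in $L_d$ and (K1).

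\subsection{Proof of Lemmas \ref{l:exc} and \ref{l:T}}
For $d\ge2$, Lemma \ref{l:exc} follows from (K1) and from Lemma \ref{l:proc}(a), applied to a set $\{h\ge\varepsilon\}$ of positive measure.

Let $d=1$. The It\^o--Tanaka and occupation time formulas give It\^o's formula for $v\in W^{2,1}[A,B]$ and show that $X$ spends no time in null sets. The reflection term vanishes if $v'=0$ on $\Krefl$. We may assume $h\le1$. Solve
\[
\tfrac12v_+''+\Lambda|v_+'|+\Lambda=0,\qquad\tfrac12v_-''-\Lambda|v_-'|+h=0,
\]
with $v_\pm=0$ on $\Kres$ and $v_\pm'=0$ on $\Krefl$. If an endpoint reflects, these are initial value problems for $v_\pm'$. Otherwise we choose $v_\pm'(A)$ so that $\int_A^Bv_\pm'=0$; this is possible by the argument giving \eqref{e:diff} with $\beta=\tilde\beta$.

It\^o's formula and localization give $\E\int_0^\theta\Lambda(X_s)\,\mathrm ds\le2\sup|v_+|$ for $\theta\le\tau$. This is the first bound, and \eqref{e:dyn} follows by dominated convergence. Applied to $-v_-$, it gives $\E\int_0^\tau h(X_s)\,\mathrm ds\ge v_-(x)$. For a positive integrating factor $\rho$ we have $(\rho v_-')'=-2\rho h$. So $v_-$ is concave and not affine in the variable $\int\mathrm dx/\rho$. The boundary conditions then force $v_->0$ on $\cX$, and hence $\min_Kv_->0$. This proves Lemma \ref{l:exc}.

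We turn to Lemma \ref{l:T}. Finiteness of $T_n$ follows by induction from \eqref{e:Y}. Lemma \ref{l:exc} with $h=\uk$ and the bound $\nu_z(K)\ge\frac12$ give
\[
\E(T_{n+1}-T_n\mid\cF_{T_n-})\ge c(\uk)/2,\qquad n\ge1.
\]
The conditional second moment is bounded by \eqref{e:Y}. The Paley--Zygmund inequality therefore gives $\E(e^{-(T_{n+1}-T_n)}\mid\cF_{T_n-})\le e^{-2c}$ for some $c>0$. Hence $\E e^{-T_n}\le e^{-2c(n-1)}$. Markov's inequality and the Borel--Cantelli lemma complete the proof.

\subsection{Proof of Lemma \ref{l:lin}}
For $v\in\cS_m$, let $X$ be a weak solution from $x$ for an operator $L\in\cL$ with $|Lv|\le m\Lambda$. By \eqref{e:dyn},
\begin{equation}\label{e:rep}
|v(x)-\E v(X_\theta)|\le m\,\E\int_0^\theta\Lambda(X_s)\,\mathrm ds,\qquad\theta\le\tau.
\end{equation}

(a) This is the Krylov--Safonov oscillation argument. Let $G=B_R(y)\Subset D$. Replacing $v$ by $-v$ if necessary, we may assume that $\{v\ge\inf_Gv+\frac12\osc_Gv\}$ covers at least half of $G$. Stop $X$ when it hits this set or leaves $G$. By \eqref{e:hit}, \eqref{e:rep} and (K1),
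\[
\osc_{B_{R/2}(y)}v\le(1-c)\osc_{B_R(y)}v+CmR.
\]
Iteration gives interior equicontinuity. Equicontinuity at boundary points follows from \eqref{e:rep} with $\theta=\tau$ and Lemma \ref{l:proc}(b).

(b) Put $\omega:=\osc_Dv$. After changing the sign of $v$ and adding a constant, we may assume that $\min v=0$ and that $\{v\ge\omega/2\}$ covers at least half of $D$. Stop $X$ when it hits this set or leaves $D$. Lemma \ref{l:proc}(a) and \eqref{e:rep} give $v\ge c\omega-Cm$ on $K$. Since $v\ge0$,
\[
v(z)\ge\lambda_z(v)-m\ge\tfrac12c\omega-Cm,\qquad z\in\partial D.
\]
By \eqref{e:rep} with $\theta=\tau$, the same bound holds on $\overline D$ with a larger $C$. As $\min v=0$, we get $\omega\le Cm$.

(c) Let $\hat a_n,\hat b_n$ be the coefficients of $L_n$. With the convention $0/0=0$, let $L_n'$ have the coefficients
\[
\hat a_n-\frac\delta2\frac{\nabla^2v_n}{|\nabla^2v_n|}\in\Sd_{\delta/2},\qquad\hat b_n-\frac{\nabla v_n}{|\nabla v_n|}.
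\]
Since $\Lambda\ge1$ on $D$, (K4) gives a corresponding process in $\cI$, started at a point of $K$. Fix $\varepsilon>0$ and put $\Gamma_n:=\{|\nabla^2v_n|+|\nabla v_n|>\varepsilon\}$. Then
\[
L_n'v_n=L_nv_n-\tfrac\delta4|\nabla^2v_n|-|\nabla v_n|\le\varepsilon_n\Lambda-\tfrac{\delta\varepsilon}41_{\Gamma_n}.
\]
By \eqref{e:dyn}, $\frac{\delta\varepsilon}4\E\int_0^\tau1_{\Gamma_n}(X_s)\,\mathrm ds\le2\sup|v_n|+C\varepsilon_n\to0$. Lemma \ref{l:proc}(a) implies $|\Gamma_n|\to0$.

\subsection{Proof of Lemma \ref{l:key}}
For $d=1$, let $(\alpha,V)$ be the pair produced by the shooting argument in Section \ref{s:pfhjb}, and let $\eta^*$ be a maximizer in $\cH[V]$. Properties (a)--(c) were checked in the first paragraph of the proof of Theorem \ref{t:hjb}(ii), using only Lemma \ref{l:exc}. From now on $d\ge2$.

{\bf The cut-off equation.} Fix an integer $k\ge1$ and enlarge the action space to the disjoint union $U^+:=U\sqcup\Sd_\delta$. For a new action $\eta\in\Sd_\delta$ set $a=\eta$, $b=0$, $\kappa=1$ and $g=-k$. Put
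\[
H_{k,\beta}[v]:=\max_{\eta\in U^+}\big(L^\eta v+g-\beta\kappa\big).
\]
On $U^+$ we have $g\le\Lambda$ and $\uk\le\kappa\le\Lambda$, for every $k$. Suppose that $H_{k,\beta}[v]=0$. A fixed action from $U$ and a maximizer in $U^+$ give operators $L_0,L_1\in\cL$ and functions $\kappa_0,\kappa_1$ between $\uk$ and $\Lambda$ such that
\begin{equation}\label{e:two}
L_0v\le\beta\kappa_0+\Lambda,\qquad L_1v\ge\beta\kappa_1-\Lambda.
\end{equation}
By \eqref{e:mix}, $v\in\cS_{1+|\beta|}$. Suppose also that $H_{k,\tilde\beta}[\tilde v]=0$. The expression $L^\eta(v-\tilde v)-(\beta-\tilde\beta)\kappa$ is non-negative at a maximizer for $v$ and non-positive at a maximizer for $\tilde v$. A convex combination therefore gives
\begin{equation}\label{e:lin}
L(v-\tilde v)=(\beta-\tilde\beta)\tilde\kappa,\qquad L\in\cL,\quad\uk\le\tilde\kappa\le\Lambda.
\end{equation}
These observations hold in subdomains as well. In particular, by \eqref{e:dyn}, the distance between two solutions with the same $\beta$ is largest on the boundary.

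{\bf The Dirichlet problem.} Let $\varphi\in C(\partial D)$ and extend it continuously to $\overline D$. Exhaust $D$ by smooth domains $D_n\Subset D_{n+1}$. By (K5) with $\mathcal A=\Sd_\delta$, there is $v_n\in\cW(D_n)$ with $H_{k,\beta}[v_n]=0$ and $v_n=\varphi$ on $\partial D_n$. By \eqref{e:rep} in $D_n$ and Lemma \ref{l:proc}(b), $|v_n(x)-\varphi(x)|\to0$ as $\dist(x,\partial D)\to0$, uniformly in $n$ and $x\in D_n$. Consequently, uniformly in $l>n$,
\[
\sup_{D_n}|v_l-v_n|\le\sup_{\partial D_n}|v_l-\varphi|\to0\quad\text{as }n\to\infty.
\]
So $v_n$ converges locally uniformly to a function $v\in C(\overline D)$ equal to $\varphi$ on $\partial D$. On a ball $G\Subset D$, let $\tilde v\in\cW(G)$ be the solution with boundary values $v$. Then $\sup_G|v_n-\tilde v|\le\sup_{\partial G}|v_n-v|\to0$, so $v=\tilde v$ in $G$. Thus $v\in\cW(D)$ is the unique solution of the Dirichlet problem in $D$. Denote it by $S(\beta,\varphi)$.

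{\bf The non-local boundary condition.} By \eqref{e:lin} and \eqref{e:dyn},
\[
S(\beta,\varphi)(x)-S(\tilde\beta,\tilde\varphi)(x)=\E(\varphi-\tilde\varphi)(X_\tau)-(\beta-\tilde\beta)\,\E\int_0^\tau\tilde\kappa(X_s)\,\mathrm ds
\]
for some $X\in\cI$ started at $x$. By Lemma \ref{l:exc}, the last expectation lies between $c1_K(x)$ and $C$. Fix $x_0\in K$. For each $\varphi$ there is then a unique $\beta(\varphi)$ such that $v_\varphi:=S(\beta(\varphi),\varphi)$ vanishes at $x_0$. Both $\beta(\varphi)$ and $v_\varphi$ are Lipschitz in $\varphi$ for the supremum norm. Define a continuous map of $C(\partial D)$ into itself by
\[
(\Psi\varphi)(z):=\nu_z(v_\varphi)-P(z).
\]
This map is compact. Indeed, for bounded $\varphi$ the functions $v_\varphi$ form a bounded subset of some $\cS_m$. By Lemma \ref{l:lin}(a), every sequence of them has a locally uniformly convergent subsequence. By tightness of $\{\nu_z\}$, the integrals then converge uniformly in $z$.

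Suppose that $\varphi=t\Psi\varphi$ with $t\in[0,1]$, and write $v=v_\varphi$, $\beta=\beta(\varphi)$. Since $v(x_0)=0$,
\begin{equation}\label{e:t}
v(z)+tP(z)=\lambda_z(v),\qquad\lambda_z:=t\nu_z+(1-t)\delta_{x_0},\qquad\lambda_z(K)\ge\tfrac12,
\end{equation}
where $\delta_{x_0}$ is the unit mass at $x_0$. If $\beta\ge0$, the second inequality in \eqref{e:two} and Lemma \ref{l:exc} give
\[
v(x)\le\max_{\partial D}v+C-c\beta1_K(x),\qquad x\in D.
\]
Insert this into \eqref{e:t} at a point $z$ where $v|_{\partial D}$ is largest. We get $c\beta/2\le C+\sup|P|$. If $\beta\le0$, use the first inequality in \eqref{e:two} and a minimum point instead. Thus $|\beta|\le C$. Lemma \ref{l:lin}(b) now gives $\sup|v|\le C$. These constants depend on neither $t$ nor $k$.

By the Leray--Schauder theorem \cite[Th.~11.3]{GT01}, $\Psi$ has a fixed point. We obtain uniformly bounded pairs $(\alpha_k,V_k)$ such that $H_{k,\alpha_k}[V_k]=0$, $V_k$ satisfies (a), and all $V_k$ lie in one class $\cS_m$. In particular, $\cH[V_k]\le\alpha_k$ a.e.

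{\bf Convergence of the derivatives.} By the compactness argument above, the boundary values $\nu_z(V_k)-P(z)$ are precompact in $C(\partial D)$. By Lemma \ref{l:lin}(a), along a subsequence $\alpha_k\to\alpha$ and $V_k\to V$ uniformly on $\overline D$. This gives (a). Applying \eqref{e:dyn} to $V_k$ and letting $k\to\infty$ gives (b), also in its conditional form.

For $k<l$ we have $H_{l,\alpha_k}[V_k]\le H_{k,\alpha_k}[V_k]=0=H_{l,\alpha_l}[V_l]$. A maximizer for $V_l$ therefore provides $L\in\cL$ with
\[
L(V_k-V_l)\le|\alpha_k-\alpha_l|\Lambda.
\]
By Lemma \ref{l:lin}(c), the sequence $(\nabla V_k,\nabla^2V_k)$ is Cauchy in measure. Along a further subsequence it converges a.e.\ to a finite Borel pair $(q,M)$. At each point of convergence, the contribution of the new actions to $H_{k,\alpha_k}[V_k]$ tends to $-\infty$. Hence, for a.e.\ $x$, we have $\cH[V_k](x)=\alpha_k$ for all large $k$, and $\cH(x,q(x),M(x))=\alpha$. Let $\eta^*(x)\in U$ attain this maximum. This proves (d).

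{\bf Construction of the optimal excursions.} Let $a^*,b^*,g^*,\kappa^*$ be the coefficients evaluated at $(x,\eta^*(x))$. Then
\[
e_k:=\tfrac12\tr(a^*\nabla^2V_k)+b^*\cdot\nabla V_k+g^*-\alpha_k\kappa^*\to0\quad\text{a.e.}
\]
Define $L^{(k)}\in\cL$ by using $\eta^*$ on $\{|e_k|\le1\}$ and a maximizer in $U^+$ for $V_k$ elsewhere. Its diffusion matrix tends to $a^*$ a.e., and its drift tends to $b^*$ in $L_d$. By \eqref{e:two}, $L^{(k)}V_k\ge-h_k$, where
\[
h_k:=(g^*-\alpha_k\kappa^*-e_k)1_{\{|e_k|\le1\}}+(1+|\alpha_k|)\Lambda1_{\{|e_k|>1\}}.
\]
We have $|h_k|\le C\Lambda$, so $h_k\to g^*-\alpha\kappa^*$ in $L_d(D)$ by dominated convergence. Let $X^k$ be a weak solution for $L^{(k)}$ from $x\in D$, with exit time $\tau_k$. By \eqref{e:dyn},
\[
V_k(x)\le\E\Big(\int_0^{\tau_k}h_k(X^k_s)\,\mathrm ds+V_k(X^k_{\tau_k})\Big).
\]
By (K4), a subsequence of $X^k$ converges in law to a solution $X$ with coefficients $a^*,b^*$. Pass to the limit by Lemma \ref{l:proc}(c). Together with (b), this gives
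\begin{equation}\label{e:opt}
V(x)=\E\Big(\int_0^\tau(g^*-\alpha\kappa^*)(X_s)\,\mathrm ds+V(X_\tau)\Big).
\end{equation}
For a stopping time $\theta\le\tau$, the conditional form of (b) on $[\theta,\tau]$ shows that the right-hand side of \eqref{e:opt} is at most that of \eqref{e:dp}. So \eqref{e:dp} is an equality for this process.

Finally, consider the set of pairs $(x,Q)$ in which $x\in D$ and $Q$ is the law of a solution from $x$, with coefficients $a^*,b^*$, that satisfies \eqref{e:opt}. Its sections are non-empty. By (K4) and Lemma \ref{l:proc}(c), its part over any compact subset of $D$ is compact. The Kuratowski--Ryll-Nardzewski theorem \cite[Th.~18.13]{AB06} gives a Borel selection $x\mapsto Q_x$. This proves (c).

\begin{thebibliography}{99}
\bibitem{AB06} C.D. Aliprantis, K.C. Border, {\it Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
\bibitem{ABG12} A. Arapostathis, V.S. Borkar, M.K. Ghosh, {\it Ergodic Control of Diffusion Processes}, Cambridge University Press, 2012.
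\bibitem{AKK16} W. Arendt, S. Kunkel, M. Kunze, Diffusion with nonlocal boundary conditions, {\it J. Funct. Anal.} 270 (2016).
\bibitem{BP09} I. Ben-Ari, R.G. Pinsky, Ergodic behavior of diffusions with random jumps from the boundary, {\it Stochastic Process. Appl.} 119 (2009).
\bibitem{CCKS96} L. Caffarelli, M.G. Crandall, M. Kocan, A. \'Swi\k{e}ch, On viscosity solutions of fully nonlinear equations with measurable ingredients, {\it Comm. Pure Appl. Math.} 49 (1996).
\bibitem{C24} D. Criens, Stochastic optimal control problems with measurable coefficients and unbounded drift, arXiv:2404.17236.
\bibitem{CPP26} D. Criens, H. Park, J. Park, Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients, arXiv:2611.21092.
\bibitem{DRR21} B. De Bruyne, J. Randon-Furling, S. Redner, Optimization and growth in first-passage resetting, {\it J. Stat. Mech.} (2021).
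\bibitem{F54} W. Feller, Diffusion processes in one dimension, {\it Trans. Amer. Math. Soc.} 77 (1954).
\bibitem{GT01} D. Gilbarg, N.S. Trudinger, {\it Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{GK02} I. Grigorescu, M. Kang, Brownian motion on the figure eight, {\it J. Theoret. Probab.} 15 (2002).
\bibitem{K12} N.V. Krylov, On the existence of smooth solutions for fully nonlinear elliptic equations with measurable ``coefficients'' without convexity assumptions, {\it Methods Appl. Anal.} 19 (2012); arXiv:1203.1298.
\bibitem{K20} N.V. Krylov, Linear and fully nonlinear elliptic equations with $L_d$-drift, {\it Comm. Partial Differential Equations} 45 (2020); arXiv:2001.05435.
\bibitem{K21a} N.V. Krylov, On stochastic It\^o processes with drift in $L_d$, {\it Stochastic Process. Appl.} 138 (2021); arXiv:2001.03660.
\bibitem{K21b} N.V. Krylov, On stochastic equations with drift in $L_d$, {\it Ann. Probab.} 49 (2021); arXiv:2001.04008.
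\bibitem{L86} F.-H. Lin, Second derivative $L^p$-estimates for elliptic equations of nondivergent type, {\it Proc. Amer. Math. Soc.} 96 (1986).
\bibitem{M68} P. Mandl, {\it Analytical Treatment of One-Dimensional Markov Processes}, Springer, 1968.
\bibitem{Na97} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, {\it Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 24 (1997).
\bibitem{N26} S.E. Nikitin, Diffusions with resetting boundaries: ergodic control and renewal optimization, arXiv:2606.22990.
\bibitem{S99} M.V. Safonov, Nonuniqueness for second-order elliptic equations with measurable coefficients, {\it SIAM J. Math. Anal.} 30 (1999).
\end{thebibliography}

\end{document}
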